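# Sharp nonergodic rates for a primal-dual algorithm framework with dummy variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual prediction-correction framework of Zhang and Zhu has a free proximal matrix, and its squared residual after $t$ iterations is $O(1/t)$. We determine how far this rate improves when dummy primal variables, which start at zero and have a decoupled quadratic cost, are appended to the problem. With $J$ dummy copies of the primal variable and constant parameters tuned to $t$, the squared optimality residual is $O(\ell_J(t)/t^2)$ on every convex problem with a saddle point. Here $\ell_J$ is the $J$-fold iterated logarithm, truncated below at one. If the coupling matrix is injective and not surjective, this order is optimal among all costs and admissible proximal matrices chosen independently of the composite term and the starting point, even with adaptive correction factors in $[0,2]$. Thus $\log^*t-O(1)$ copies are necessary, and $\log^*t$ suffice, for the rate $O(1/t^2)$. In the same setting, if one set of parameters with a constant correction factor must serve all $t\le T$, the best constant in front of $1/t^2$, with unlimited dummy variables, has order $(\ln T)^2$.

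**Keywords:** primal-dual method; proximal point algorithm; nonergodic convergence rate; lower bound; iterated logarithm

## 1 Introduction

Many problems in imaging and signal recovery take the form

$$\min_{x\in R^N} f_1(Bx)+f_2(x), \tag{1}$$

where $B\in R^{M\times N}$ and $f_1,f_2$ are proper closed convex functions. The associated saddle-point problem is

$$\min_x\max_v L(x,v):=f_2(x)+\langle Bx,v\rangle-f_1^*(v). \tag{2}$$

We assume throughout that the set $U^*$ of saddle points is nonempty. Its elements are the zeros of the monotone mapping

$$F(v,x)=\big(\partial f_1^*(v)-Bx,\ \partial f_2(x)+B^Tv\big).$$

He and Yuan [1] interpreted the method of Chambolle and Pock [2] as a proximal point algorithm and added a correction step. Zhang and Zhu [3] placed a general matrix $P$ in the primal proximal term. Their framework includes the split inexact Uzawa (SIU) and Bregman operator splitting (BOS) methods [4] and, as a boundary case, the split Bregman method [5]. They proved that the squared residual is $O(1/t)$ and asked how the correction factor should be chosen adaptively.

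Gu and Yang [6] found the exact constant in the $O(1/t)$ bound for the proximal point algorithm, with a planar rotation as the worst case. Golowich, Pattathil, and Daskalakis [7] proved a lower bound of the same order for explicit stationary linear methods with finite memory. Their constant depends on the coefficients of the method, so it does not settle the case of coefficients tuned to $t$. Liu, Xu, and Yin [8] selected the proximal matrices by minimizing the ergodic bound, which leaves its order unchanged. With time-varying coefficients, the Halpern iteration [9] and Kim's method [10] achieve $O(1/t^2)$, and Park and Ryu [11] showed that this is optimal for general fixed-point problems. Sun, Yuan, Zhang, and Zhao [12] extended the acceleration to semidefinite preconditioners.

We ask how close to $O(1/t^2)$ one can come by choosing the constant matrix $P$ in [3]. For a positive definite $K\in R^{n\times n}$, the problem

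$$\min_{x\in R^N,\ z\in R^n} f_1(Bx)+f_2(x)+\tfrac12z^TKz \tag{3}$$

is again of the form (1), and its solutions are those of (1) together with $z=0$. The dummy variable $z$ does not interact with $x$ in the objective, but $P$ may couple the two. Define

$$\ell_0(t)=t,\qquad \ell_{j+1}(t)=\max\{1,\ln\ell_j(t)\},$$

and let $\log^*t$ be the least $j$ with $\ell_j(t)=1$.

Suppose that $B$ is injective, $M>N$, and $z$ starts at zero. Allow $K$ and $P$ to depend on $B$, $f_2$, and $t$, but not on $f_1$ or the starting point. We prove that the best worst-case squared residual has order $\ell_J(t)/t^2$ with $J=\lfloor n/N\rfloor$, that is,

$$\frac1t,\qquad \frac{\ln t}{t^2},\qquad \frac{\ln\ln t}{t^2},\qquad \frac{\ln\ln\ln t}{t^2},\qquad\dots$$

for $J=0,1,2,3,\dots$. The constants depend only on $B$, and no adaptive choice of correction factors in $[0,2]$ improves the order. If the same $K$, $P$, and constant correction factor must serve all $t\le T$, we show that a loss of order $(\ln T)^2$ against $1/t^2$ is unavoidable for every $n$, and that $n=N\lceil\log_2T\rceil$ attains it.

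The schemes that attain these bounds pull the primal iterate toward exponential moving averages of its past. One such average was used by Zhang and Luo [13] to stabilize an augmented Lagrangian method on nonconvex problems. The use of several anchors of different strengths resembles Allen-Zhu's recursive regularization [14], which adds them in stages. Our test problems are variants of the rotation in [6]. To our knowledge, the rates for constant-matrix schemes and the matching lower bounds are new.

Section 2 describes the lifted frame. Section 3 proves the main inequality, and Section 4 derives the upper bounds from it. Section 5 contains the lower bounds. Section 6 relates the results to known methods, and Section 7 concludes.

## 2 Lifted frame

After rescaling, we may assume that $\|B\|\le1$ and that the dual stepsize $\gamma$ of [3] equals one. For another $\gamma$, divide the objective by $\gamma$. The results then hold in the norm $(\|v\|^2/\gamma+\gamma\|x\|^2)^{1/2}$ and its dual. We absorb the primal stepsize into $P$.

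Write $p=(x,z)$, $u=(v,p)$, and $\hat B=(B,\ 0)$. A *lift* with $n\ge0$ dummy variables is a pair of symmetric positive definite matrices $K$ and $P$, of orders $n$ and $N+n$, such that

$$Q=\begin{pmatrix}I&\hat B\\ \hat B^T&P\end{pmatrix}\succeq0,\qquad\text{equivalently,}\qquad P\succeq\hat B^T\hat B .$$

Applied to (3), the framework of [3] consists of the prediction step

$$\begin{cases}\tilde v_k=\operatorname{prox}_{f_1^*}(v_k+Bx_k),\\[2pt] \tilde p_k=\arg\min_p\ f_2(x)+\frac12z^TKz+\langle Bx,2\tilde v_k-v_k\rangle+\frac12\|p-p_k\|_P^2,\end{cases} \tag{4}$$

and the correction step

$$u_{k+1}=u_k-\rho_k(u_k-\tilde u_k),\qquad \rho_k\in[0,2]. \tag{5}$$

We always take $z_0=0$. The optimality conditions of (4) are

$$Q(u_k-\tilde u_k)\in F(\tilde v_k,\tilde x_k)\times\{K\tilde z_k\}. \tag{6}$$

To compare different lifts, we need measures that do not depend on $P$. We use the Euclidean quantities

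$$E_k=\operatorname{dist}\big(0,F(\tilde v_k,\tilde x_k)\big),\qquad R=\operatorname{dist}\big((v_0,x_0),U^*\big).$$

By (6), $E_k^2\le\|Q\|\,\|u_k-\tilde u_k\|_Q^2$. Hence, for fixed $Q\succ0$ and a constant factor $\rho\in(0,2)$, Theorem 3 of [3] gives $E_t^2=O(R^2/t)$.

The following contraction inequality is standard [1, 3], except that we retain the term in $K$.

**Lemma 1** *Let the pairs $(u,\tilde u)$ and $(u',\tilde u')$ satisfy (6), and put $d=u-u'$ and $\tilde d=\tilde u-\tilde u'$. Then*

$$\|\tilde d\|_Q^2+\|d-\tilde d\|_Q^2+2\|\tilde z-\tilde z'\|_K^2\le\|d\|_Q^2 .$$

*Proof* We have $\|d\|_Q^2-\|\tilde d\|_Q^2-\|d-\tilde d\|_Q^2=2\tilde d^TQ(d-\tilde d)$. By (6) and the monotonicity of $F$, this is at least $2\|\tilde z-\tilde z'\|_K^2$. □

In the rest of the paper, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

## 3 Convergence analysis

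In this section and the next, $\rho_k=1$ and $z=(z^1,\dots,z^J)$ with $z^j\in R^N$. Given $\delta_j,\mu_j>0$ with $\sum_j\delta_j\le1$, we define a lift by

$$z^TKz=\sum_{j=1}^J\delta_j\mu_j\|z^j\|^2,\qquad \|p\|_P^2=\|x\|^2+\sum_{j=1}^J\delta_j\|x-z^j\|^2 . \tag{7}$$

The matrix $Q$ is positive definite whenever $\|B\|<1$.

Put $a_k^j=x_k-z_k^j$, and write $\Delta x_k=x_k-x_{k-1}$, and likewise for other sequences. For $k\ge1$, condition (6) becomes

$$\Delta a_k^j=\mu_jz_k^j,\qquad -(g_k,h_k)\in F(v_k,x_k), \tag{8}$$

where

$$g_k=\Delta v_k+B\Delta x_k,\qquad h_k=B^T\Delta v_k+\Delta x_k+\sum_j\delta_j\Delta a_k^j .$$

Let $r_k=\|\Delta u_k\|_Q$. Then

$$r_k^2=\zeta_k+\sum_j\delta_j\|\Delta a_k^j\|^2,\qquad \zeta_k:=\|\Delta v_k\|^2+2\langle B\Delta x_k,\Delta v_k\rangle+\|\Delta x_k\|^2 .$$

Since $\|B\|\le1$, both $\|g_k\|^2$ and $\|B^T\Delta v_k+\Delta x_k\|^2$ are at most $\zeta_k$. Hence $\|g_k\|\le r_k$ and $\|h_k\|\le\sqrt2\,r_k$.

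Let $(v^*,x^*)$ be the saddle point nearest to $(v_0,x_0)$, and put $u^*=(v^*,x^*,0)$ and $D=\|u_0-u^*\|_Q$. Then

$$E_t^2\le3r_{t+1}^2,\qquad D^2\le3R^2. \tag{9}$$

Lemma 1 with $u'=\tilde u'=u^*$ gives $\|u_k-u^*\|_Q\le D$ and

$$\sum_{k\ge1}\Big(r_k^2+2\sum_j\delta_j\mu_j\|z_k^j\|^2\Big)\le D^2 . \tag{10}$$

Applied to two consecutive steps, it shows that $r_k$ is nonincreasing and that

$$2\sum_{k>m}\sum_j\delta_j\mu_j\|\Delta z_k^j\|^2\le r_m^2\qquad(m\ge1). \tag{11}$$

These inequalities control the primal motion. To control the dual motion, we follow the value of $L$ along the iterates. This is a discrete form of the identity $\frac{d}{dt}L=\|\dot v\|^2-\|\dot x\|^2$ for saddle flows, familiar from the mixed potential of Brayton and Moser [15].

**Lemma 2** *For the lift (7) with $J\ge1$ and $\rho_k=1$, let $S_m=\sum_{k\ge m}r_k^2$. Then, for all $m\ge1$ and all $j$,*

$$S_m\le\frac{15}{\delta_j}\Big(\frac{r_m^2}{\mu_j}+\mu_jD^2\Big). \tag{12}$$

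*Consequently,*

$$S_m>\bar S_j:=\frac{30\mu_jD^2}{\delta_j}\quad\Longrightarrow\quad S_{m+1}\le e^{-\delta_j\mu_j/30}S_m . \tag{13}$$

*Proof* Fix $m$ and $j$, and put $\Gamma=r_m^2/\mu_j+\mu_jD^2$. By (8), $\Delta x_k=\Delta z_k^j+\mu_jz_k^j$. Thus (10) and (11) give

$$Y:=\sum_{k>m}\|\Delta x_k\|^2\le\Gamma/\delta_j .$$

If $\mu_i\le\mu_j$, then $\|\Delta a_k^i\|^2\le\mu_j\mu_i\|z_k^i\|^2$. If $\mu_i>\mu_j$, then $\|\Delta a_k^i\|^2\le2\|\Delta x_k\|^2+2(\mu_i/\mu_j)\|\Delta z_k^i\|^2$. Using (10) and (11) again, we get

$$\sum_{k>m}\sum_i\delta_i\|\Delta a_k^i\|^2\le2Y+\Gamma . \tag{14}$$

Let $L_k=L(x_k,v_k)$, which is finite for $k\ge1$. By (8), $-h_k$ is a subgradient of $L(\cdot,v_k)$ at $x_k$, and $g_k$ is a supergradient of $L(x_k,\cdot)$ at $v_k$. Passing through the point $(x_{k+1},v_k)$, we obtain

$$L_{k+1}-L_k\ge\langle g_{k+1},\Delta v_{k+1}\rangle-\langle h_k,\Delta x_{k+1}\rangle .$$

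Since $\zeta_{k+1}=\langle g_{k+1},\Delta v_{k+1}\rangle+\langle B^T\Delta v_{k+1}+\Delta x_{k+1},\Delta x_{k+1}\rangle$, it follows that

$$\begin{aligned}\zeta_{k+1}&\le L_{k+1}-L_k+(1+\sqrt2)\,r_k\|\Delta x_{k+1}\|\\ &\le L_{k+1}-L_k+\tfrac12r_k^2+3\|\Delta x_{k+1}\|^2 .\end{aligned} \tag{15}$$

Put $L^*=L(x^*,v^*)$. The proximal mapping is nonexpansive, so

$$\|v_m-v^*\|\le\|v_{m-1}-v^*+B(x_{m-1}-x^*)\|\le\|u_{m-1}-u^*\|_Q\le D .$$

Therefore $L_m\ge L(x_m,v^*)-r_mD\ge L^*-r_mD$.

Similarly, $L_k\le L(x^*,v_k)+\|h_k\|\|x_k-x^*\|\le L^*+\sqrt2\,r_k\|x_k-x^*\|$. The sequence $x_k=a_k^1+z_k^1$ is bounded by (10) and $\|u_k-u^*\|_Q\le D$. Since $r_k\to0$, we get $\limsup_kL_k\le L^*$.

Summing (15) over $k\ge m$ and adding (14), we find

$$S_m\le r_m^2+r_mD+\tfrac12S_m+5Y+\Gamma .$$

Here $S_m$ is finite and $r_m^2+r_mD\le2r_mD\le\Gamma$. Hence $S_m\le4\Gamma+10Y$, which proves (12).

If $S_m>\bar S_j$, then (12) gives $r_m^2\ge\delta_j\mu_jS_m/30$. Since $S_{m+1}=S_m-r_m^2$, this proves (13). □

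## 4 Convergence rate in a nonergodic sense

By (13), each block drives $S_m$ down at a linear rate until its own threshold is reached. A slower block has a lower threshold and takes over from there. We first tune the blocks to one iteration number.

**Theorem 1** *Let $\|B\|\le1$, $J\ge0$, and $t\ge1$. There is a lift (7) with at most $JN$ dummy variables, whose parameters depend only on $J$ and $t$, such that the scheme (4)-(5) with $\rho_k=1$ satisfies*

$$E_t^2\le C\,\frac{\ell_J(t)}{t^2}\,R^2$$

*for every problem (2) with a saddle point and every $(v_0,x_0)$.*

*Proof* If $J=0$ or $t<16$, use no dummy variables. The claim then follows from (9) and $r_{t+1}^2\le D^2/(t+1)$.

Otherwise, we may assume $1\le J\le\log^*t$, since a larger $J$ does not change $\ell_J(t)$. Write $\ell_i=\ell_i(t)$. From $\ell_1=\ln t$ and $\ell_{i+1}\le\max\{1,\ell_i-1\}$, we get $J\le1+\ln t\le t/4$. Choose

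$$\delta_j=2^{-j},\qquad \mu_j=\frac{400\cdot4^j\,\ell_{J+1-j}}{t}\qquad(1\le j\le J).$$

Then $\bar S_j=12000\cdot8^j\ell_{J+1-j}D^2/t$. Define $\bar S_{J+1}$ by the same formula, so that $S_1\le D^2\le\bar S_{J+1}$. We may assume $D>0$, and then

$$\ln(\bar S_{j+1}/\bar S_j)\le\ln8+\ln\ell_{J-j}\le3.1\,\ell_{J+1-j}.$$

By (13), the number of steps needed to pass from $S_m\le\bar S_{j+1}$ to $S_m\le\bar S_j$ is at most

$$1+\frac{93\,\ell_{J+1-j}}{\delta_j\mu_j}\le1+2^{-j}\,\frac t4 .$$

These numbers add up to at most $t/2$. Thus $S_m\le\bar S_1$ for some $m\le1+t/2$. Since $r_k$ is nonincreasing,

$$\|u_t-\tilde u_t\|_Q^2=r_{t+1}^2\le\frac{2\bar S_1}{t}=192000\,\frac{\ell_J(t)}{t^2}\,\|u_0-u^*\|_Q^2 .$$

The theorem now follows from (9). □

Equal weights and geometrically spaced rates give a bound for a whole range of iteration numbers.

**Theorem 2** *Let $\|B\|\le1$, $T\ge2$, and $J=\lceil\log_2T\rceil$. Take the lift (7) with $\delta_j=1/J$ and $\mu_j=2^{1-j}$, and let $\rho_k=1$. Then, for every problem (2) with a saddle point and every $(v_0,x_0)$,*

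$$E_t^2\le C\,\frac{(\ln T)^2}{t^2}\,R^2\qquad(1\le t\le T).$$

*Proof* Here $\bar S_j=60J2^{-j}D^2$ and $S_1\le\bar S_1$. By (13), passing from $\bar S_{j-1}$ to $\bar S_j$ takes at most $21J2^{j-1}$ steps. Hence $S_m\le\bar S_j$ for $m=21J2^j$.

If $84J\le t\le T$, choose $j$ with $42J2^j\le t<84J2^j$. Then $1\le j\le J$, and

$$r_{t+1}^2\le2\bar S_j/t\le10080\,J^2D^2/t^2 .$$

If $t<84J$, the same bound follows from $r_{t+1}\le D$. It remains to apply (9). □

## 5 Lower bounds in a nonergodic sense

In this section the lift $(K,P)$ is arbitrary and need not have the form (7). We assume that

$$\|B\|\le1,\qquad 1\le q:=\operatorname{rank}B<M, \tag{16}$$

and we denote the smallest positive singular value of $B$ by $s$. In the lemmas and proofs, the constants implied by $O(\cdot)$ are absolute. The letter $\varepsilon$ denotes an absolute constant that is chosen small in terms of them.

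### 5.1 Test problems

Take unit vectors $b\in\operatorname{range}B$ and $b_0\in\ker B^T$, and let $0<\omega\le1/2$. Put $w=\omega b+\sqrt{1-\omega^2}\,b_0$. The *test problem* $(b,\omega)$ has $f_2=0$ and $f_1$ equal to the indicator function of the hyperplane $w^\perp$. Then $f_1^*$ is the indicator function of the line spanned by $w$, and

$$U^*=\{(0,x):\langle b,Bx\rangle=0\}.$$

Choose a $P$-orthonormal basis $\varphi_1,\dots,\varphi_{N+n}$ with $\operatorname{diag}(0,K)\varphi_j=\sigma_jP\varphi_j$. We order it so that $0<\sigma_1\le\dots\le\sigma_n$ and the remaining $\sigma_j$ vanish. This basis does not depend on $(b,\omega)$. Write

$$v=\alpha w,\qquad p=\sum_jy_j\varphi_j,\qquad \xi=(\alpha,y),\qquad \Sigma=\operatorname{diag}(\sigma_j),\qquad \beta_j=\langle b,\hat B\varphi_j\rangle .$$

Then $\beta^Ty=\langle b,Bx\rangle$, and $P\succeq\hat B^T\hat B$ implies $\|\beta\|\le1$. Moreover, $z=0$ exactly when $\Sigma y=0$.

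The prediction step (4) reads $\tilde\alpha=\alpha+\omega\beta^Ty$ and $(I+\Sigma)\tilde y=y-\omega(2\tilde\alpha-\alpha)\beta$. Equivalently,

$$G(\xi_k-\tilde\xi_k)=H\tilde\xi_k,\qquad G=\begin{pmatrix}1&\omega\beta^T\\ \omega\beta&I\end{pmatrix},\qquad H=\begin{pmatrix}0&-\omega\beta^T\\ \omega\beta&\Sigma\end{pmatrix}. \tag{17}$$

Note that $\|G-I\|\le\omega\le1/2$. We write $\mathcal T=(G+H)^{-1}G$, so that $\tilde\xi_k=\mathcal T\xi_k$.

Define the seminorm $|\xi|_*=|\alpha|+|\beta^Ty|$. We call a starting point *admissible* if $\|\xi_0\|=1$, $\Sigma y_0=0$, and $|\xi_0|_*>0$. An example is $\mathbf e=(1,0)$. Direct computation gives

$$E_k^2=\omega^2\big(\|B^Tb\|^2\tilde\alpha_k^2+(\beta^T\tilde y_k)^2\big),\qquad R^2=\alpha_0^2+\frac{(\beta^Ty_0)^2}{\|B^Tb\|^2}.$$

Since $s\le\|B^Tb\|\le1$, we obtain

$$\frac{E_k}{R}\ge\frac{s^2\omega}{\sqrt2}\,\frac{|\tilde\xi_k|_*}{|\xi_0|_*}. \tag{18}$$

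We first collect the basic properties of (17). They hold for any vector $\beta$ with $\|\beta\|\le1$.

**Lemma 3** *For any factors $\rho_k\in[0,2]$,*

$$\|\xi_{k+1}\|_G^2=\|\xi_k\|_G^2-\rho_k(2-\rho_k)\|\xi_k-\tilde\xi_k\|_G^2-2\rho_k\tilde y_k^T\Sigma\tilde y_k . \tag{19}$$

*In particular, every step, including $\mathcal T$, is nonexpansive in the $G$-norm. The run started at $G^{-1}H\xi_0$ with the same factors has the predictors $G^{-1}H\tilde\xi_k$. For $t\ge1$ and $k\le t$,*

$$\|\tilde\xi_k\|=O(\|\xi_0\|),\qquad \|\xi_k-\tilde\xi_k\|+\|H\tilde\xi_k\|=O(\|H\xi_0\|),\qquad \|\tilde\xi_k-\xi_0\|=O(t\|H\xi_0\|). \tag{20}$$

*Proof* Expand the square in (5) and use

$$\xi_k^TG(\xi_k-\tilde\xi_k)=\|\xi_k-\tilde\xi_k\|_G^2+\tilde\xi_k^TH\tilde\xi_k .$$

This gives (19). Every step is a polynomial in $\mathcal T=(I+G^{-1}H)^{-1}$ and so commutes with $G^{-1}H$, which proves the statement about the predictors.

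The first two estimates in (20) now follow from nonexpansiveness and $\xi_k-\tilde\xi_k=G^{-1}H\tilde\xi_k$. The third follows by summing the steps. □

Next, suppose that $0\le\sigma^-<\sigma^+\le1$ and

$$\beta_j=0\quad\text{whenever}\quad\sigma^-<\sigma_j<\sigma^+ . \tag{21}$$

Call the coordinate $j$ *slow* if $\sigma_j\le\sigma^-$ and *fast* if $\sigma_j\ge\sigma^+$. From an admissible start, all other coordinates remain zero. The superscripts $-$ and $+$ denote the slow and fast parts of a vector. Primes refer to the system (17) with $\beta$ replaced by $\beta^-$, run from the same point with the same factors. The next lemma shows that the fast coordinates have little effect.

**Lemma 4** *Assume (21). For every admissible start, all factors in $[0,2]$, and all $k\le t$, where $t\ge1$,*

$$\|\tilde y_k^+\|=O\Big(\frac{\omega}{\sigma^+}\big(|\xi_0|_*+|\tilde\alpha_k|\big)\Big),\qquad \|\tilde\xi_k-\tilde\xi_k'\|=O\Big(\frac{\omega+t\omega^2}{\sigma^+}\Big). \tag{22}$$

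*Proof* Since $\Sigma y_0=0$, we have $\|H\xi_0\|\le\omega|\xi_0|_*$. The fast part of $H\tilde\xi_k$ is $\omega\tilde\alpha_k\beta^++\Sigma\tilde y_k^+$, so (20) gives the first estimate. By (20) again, both $\tilde y_k^+$ and $y_k^+$ are $O(\omega/\sigma^+)$.

Let $\chi_k=(\alpha_k,y_k^-)$ and $\tilde\chi_k=(\tilde\alpha_k,\tilde y_k^-)$. The first row and the slow rows of (17) give

$$G'(\chi_k-\tilde\chi_k)=H'\tilde\chi_k-\omega\langle\beta^+,y_k^+\rangle\,\mathbf e .$$

Hence $\tilde\chi_k=\mathcal T'\chi_k+O(\omega^2/\sigma^+)$. The primed steps are nonexpansive in the $G'$-norm, so these errors add up to $\|\tilde\chi_k-\tilde\xi_k'\|=O(t\omega^2/\sigma^+)$. Adding the bound for $\tilde y_k^+$ proves the second estimate. □

### 5.2 A prescribed iteration number

The key point is that a good rate forbids large gaps among the numbers $\sigma_j$.

**Lemma 5** *Let $t\ge1$ and $\Lambda\ge1$. Suppose that, for every test problem and every admissible start, there are factors in $[0,2]$ and an index $k\le t$ with*

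$$t\omega\,|\tilde\xi_k|_*\le\Lambda\,|\xi_0|_* . \tag{23}$$

*Let $0\le\sigma^-<\sigma^+\le1$, and assume that $\sigma^-<\sigma_j<\sigma^+$ holds for at most $q-1$ indices $j$. Then*

$$\sigma^+t\le C\Lambda^6e^{C\sigma^-t}.$$

*If $\sigma^-=0$, then $\sigma^+t\le C\Lambda^2$.*

*Proof* The range of $B$ has dimension $q$. We can therefore choose $b$ orthogonal to $\hat B\varphi_j$ for all indices in the gap, so that (21) holds. Put

$$\kappa=\|\beta^-\|\le1,\qquad W=\sigma^+t\le t,\qquad \Omega=t\omega .$$

We use only values of $\omega$ with

$$1\le\Omega\le\varepsilon\sqrt W . \tag{24}$$

For these values, $\omega\le\varepsilon$, $t\omega^2\le\varepsilon^2$, and $\omega/\sigma^+\le\varepsilon$. By (22),

$$\|\tilde\xi_k-\tilde\xi_k'\|=O(\Omega^2/W)=O(\varepsilon^2). \tag{25}$$

We may assume $2\Lambda\le\varepsilon\sqrt W$, since otherwise both conclusions hold.

*Step 1: a lower bound on $\kappa$.* Start at $\mathbf e$ and take $\Omega=2\Lambda$. Since $\|H'\mathbf e\|=\omega\kappa$, estimate (20) for the primed system and (25) give

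$$|\tilde\alpha_k-1|=O(\Lambda\kappa+\varepsilon^2)$$

for all factors and all $k\le t$. By (23), some choice has $|\tilde\alpha_k|\le1/2$. Hence $\kappa\ge c/\Lambda$.

*Step 2: the case $\sigma^-=0$.* Put $\hat\beta=\beta^-/\kappa$, so that $\Sigma\hat\beta=0$. The start $\xi_0=(0,\hat\beta)$ is admissible, and $|\xi_0|_*=\kappa$. Take $\Omega=\varepsilon\sqrt W$.

The primed run stays in the plane spanned by $\mathbf e$ and $\xi_0$. By (19) and (20), its squared $G'$-norm decreases by $O(\omega^2)$ per step. Together with (25), this gives

$$|\tilde\alpha_k|+|\hat\beta^T\tilde y_k|\ge1-O(\varepsilon).$$

The first estimate in (22) now yields

$$|\tilde\xi_k|_*\ge|\tilde\alpha_k|+\kappa|\hat\beta^T\tilde y_k|-O(\varepsilon)\big(\kappa+|\tilde\alpha_k|\big)\ge\kappa/2 .$$

By (23), $\Omega\le2\Lambda$, that is, $W\le4\Lambda^2/\varepsilon^2$.

*Step 3: the general case.* If $\sigma^->\varepsilon$, then $W\le t\le e^{\sigma^-t}/\varepsilon$, and we are done. So let $\sigma^-\le\varepsilon$, start at $\mathbf e$, and let $\Omega$ satisfy (24).

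The subspace of vectors $(\alpha,y^-)$ is invariant under $G'$ and $H'$, and on it $\|H'\|\le\omega+\sigma^-$. By (19), a primed step multiplies the squared $G'$-norm of such a vector by at least $1-O(\sigma^-+\omega^2)\ge e^{-O(\sigma^-+\omega^2)}$. We apply this to the run started at $(G')^{-1}H'\mathbf e$. By Lemma 3 and $t\omega^2\le1$,

$$\|H'\tilde\xi_k'\|\ge\frac{\omega\kappa}{X},\qquad X:=C_1e^{C_1\sigma^-t},$$

with an absolute constant $C_1\ge1$. On the other hand, the form of $H'$ shows that

$$\|H'\tilde\xi_k'\|\le\omega|\tilde\xi_k'|_*+O(\sigma^-).$$

Combining these two bounds with (25), we obtain an absolute constant $C_2>0$ such that

$$\Omega\,|\tilde\xi_k|_*\ge\frac{\Omega\kappa}{X}-C_2\sigma^-t-C_2\frac{\Omega^3}{W} \tag{26}$$

for all factors and all $k\le t$.

Now consider $\Omega=X(\Lambda+C_2\sigma^-t+C_2)/\kappa\ge1$. If this value violates (24), then $W\le\Omega^2/\varepsilon^2$. Otherwise, (23) and (26) give $W\le\Omega^3$. In both cases, Step 1 implies $W\le C\Lambda^6e^{C\sigma^-t}$. □

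Thus each group of $q$ dummy variables can bridge only one exponential.

**Theorem 3** *Assume (16). Let $t\ge1$, let $(K,P)$ be any lift with $n$ dummy variables, and put $J=\lfloor n/q\rfloor$. There are a test problem and a starting point with $z_0=0$ and $R>0$ such that, for every sequence $\rho_k\in[0,2]$,*

$$\min_{0\le k\le t}E_k^2\ge c\,s^4\,\frac{\ell_J(t)}{t^2}\,R^2 .$$

*Proof* Define

$$\Lambda_0=\sup_{b,\ \omega,\ \xi_0}\ \ \inf_{(\rho_i),\ k\le t}\ \frac{t\omega\,|\tilde\xi_k|_*}{|\xi_0|_*},$$

where $\xi_0$ ranges over the admissible starts. By (18), it suffices to show that $\Lambda_0^2\ge c\,\ell_J(t)$. We may assume that $\Lambda_0$ is finite.

For $\xi_0=\mathbf e$ and $\omega=\varepsilon/t$, estimate (20) gives $\tilde\alpha_k\ge1/2$. Hence $\Lambda_0\ge\varepsilon/2$. The number $\Lambda=1+\Lambda_0$ therefore satisfies $\Lambda\le C\Lambda_0$, as well as the hypothesis of Lemma 5.

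Put $W_0=0$, $W_i=t\min\{\sigma_{iq},1\}$ for $1\le i\le J$, and $W_{J+1}=t$. Each open interval $(W_i/t,W_{i+1}/t)$ contains $\sigma_j$ for at most $q-1$ indices $j$. Lemma 5 gives

$$W_1\le C\Lambda^2,\qquad W_{i+1}\le C\Lambda^6e^{CW_i}\quad(1\le i\le J),$$

where $C\ge1$. The second bound is trivial when $W_{i+1}=W_i$.

Choose an absolute constant $C_3\ge C$ with $C_3\ge3+\ln(C_3(C+1))$, and set $Z_i=C_3(W_i+\Lambda^2)\ge1$. Since $\Lambda^6\le e^{3\Lambda^2}$,

$$Z_{i+1}\le C_3(C+1)\Lambda^6e^{CW_i}\le e^{Z_i}.$$

Starting from $t\le Z_{J+1}$ and taking logarithms $J$ times, we get $\ell_J(t)\le Z_1\le C_3(C+1)\Lambda^2$. This proves the theorem. □

The test problem is chosen before the factors. The theorem therefore covers every adaptive rule with values in $[0,2]$, including rules that know the solution. The proof also gives $\Lambda_0^2\ge cW_1$, and $W_1/t$ does not depend on $t$. So the worst case of any one fixed lift is $\Omega(1/t)$, with a constant depending on the lift and on $B$, and the tuning to $t$ in Theorem 1 is necessary.

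Theorems 1 and 3 together give the exact order.

**Corollary 1** *Let $B$ be injective, with $\|B\|\le1$ and $M>N$. Consider lifts with at most $n$ dummy variables, chosen independently of $f_1$ and $(v_0,x_0)$, together with arbitrary rules for $\rho_k\in[0,2]$. The best worst-case value of $E_t^2/R^2$ over problems with a saddle point lies between*

$$c\,s^4\,\frac{\ell_{\lfloor n/N\rfloor}(t)}{t^2}\qquad\text{and}\qquad C\,\frac{\ell_{\lfloor n/N\rfloor}(t)}{t^2}.$$

*In particular, for fixed $B$, the rate $O(1/t^2)$ requires $n/N\ge\log^*t-O(1)$, and $n/N=\log^*t$ suffices.*

### 5.3 A range of iteration numbers

Finally, we show that no number of dummy variables removes the factor $(\ln T)^2$ from Theorem 2. The idea is that of Bode's gain-phase relation [16]: the total damping over a logarithmic range of frequencies is limited, so some frequency is weakly damped.

**Theorem 4** *Assume (16). Let $T\ge2$, let $(K,P)$ be any lift, and let $\rho_k=\rho\in[0,2]$ be constant. There are an integer $t\in[1,T]$, a test problem, and a starting point with $z_0=0$ and $R>0$ such that*

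$$E_t^2\ge c\,s^4\,\frac{(\ln T)^2}{t^2}\,R^2 .$$

*Proof* For $T$ below any absolute constant, this follows from Theorem 3 with $t=1$. So let $T$ be large in terms of $\varepsilon$, and put $\Lambda=\frac14\ln T$. Fix any $b$, and note that $\beta\ne0$. For $\theta>0$, define

$$\Phi=\sum_j\frac{\beta_j^2\,\theta}{\theta+\sigma_j},\qquad U=\sum_j\frac{\beta_j^2\,\theta^2}{\theta^2+\sigma_j^2},\qquad V=\sum_j\frac{\beta_j^2\,\theta\sigma_j}{\theta^2+\sigma_j^2}.$$

Termwise comparison gives $0<\Phi\le1$, $\Phi\le U+V$, and $V\le2\theta\,d\Phi/d\theta$.

Apply the mean value theorem to $\sqrt\Phi$ as a function of $\ln\theta$. It yields $\theta\in[T^{-1/2},T^{-1/4}]$ with $\theta\,d\Phi/d\theta\le2\sqrt\Phi/\Lambda$. For this $\theta$, we have $V\le4(\sqrt U+\sqrt V)/\Lambda$, and hence $V\le8\sqrt U/\Lambda+16/\Lambda^2$. Set

$$\kappa=\big(U+\varepsilon^{-4}\Lambda^{-2}\big)^{1/2},\qquad \omega=\frac\theta\kappa,\qquad t_0=\Big\lceil\frac{\varepsilon^3\Lambda}{\omega}\Big\rceil .$$

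Then $\kappa\Lambda\ge\varepsilon^{-2}$ and $V\le24\kappa/\Lambda$. For large $T$, we also have

$$\kappa\le2,\qquad \omega\le\tfrac12,\qquad t_0\le\frac{2\varepsilon^3\Lambda\kappa}{\theta}\le\frac T2,\qquad \theta+t_0\theta\omega+t_0\theta^2\le\varepsilon .$$

Consider the complex vector $\psi=(1,y)$ with $y=\omega(\mathrm i\theta I-\Sigma)^{-1}\beta$. It satisfies

$$\|y\|^2=\frac U{\kappa^2}\le1,\qquad \|\operatorname{Re}y\|^2=\omega^2\sum_j\frac{\beta_j^2\sigma_j^2}{(\theta^2+\sigma_j^2)^2}\le\frac{V}{2\kappa^2}\le12\varepsilon^2 .$$

Thus $\operatorname{Re}\psi=\mathbf e+O(\varepsilon)$. Moreover,

$$(H-\mathrm i\theta I)\psi=\frac{\theta}{\kappa^2}\big(V-\mathrm i\,\varepsilon^{-4}\Lambda^{-2}\big)\,\mathbf e .$$

Since $\|G-I\|\le\omega$, it follows that

$$t_0\|(H-\mathrm i\theta G)\psi\|\le48\varepsilon^3+\frac{2}{\varepsilon\kappa\Lambda}+\sqrt2\,t_0\theta\omega=O(\varepsilon).$$

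The identity $\psi=(1+\mathrm i\theta)\mathcal T\psi+\mathcal TG^{-1}(H-\mathrm i\theta G)\psi$ now gives $\mathcal T\psi=\psi/(1+\mathrm i\theta)+O(\varepsilon/t_0)$. So one step maps $\psi$ to $\lambda\psi+O(\varepsilon/t_0)$, where

$$\lambda=\frac{1+(1-\rho)\mathrm i\theta}{1+\mathrm i\theta},\qquad \frac1{1+\theta^2}\le|\lambda|^2\le1 .$$

Start the scheme at $\mathbf e$. By nonexpansiveness, $\tilde\xi_t=\operatorname{Re}(\lambda^t\psi)+O(\varepsilon)$ for $t\le2t_0$. In particular,

$$\tilde\alpha_t=\cos(t\arg\lambda)+O(\varepsilon).$$

For every real $\vartheta$, we have $\max\{|\cos\vartheta|,|\cos2\vartheta|\}\ge1/2$. Hence $|\tilde\alpha_t|\ge1/4$ for $t=t_0$ or $t=2t_0$. For this $t$, we have $\omega\ge\varepsilon^3\Lambda/t$, and (18) completes the proof. □

## 6 Connections with existing methods

### 6.1 Chambolle-Pock method

For the lift (7), the dummy variables can be eliminated. Put $\nu_j=\delta_j\mu_j/(1+\mu_j)$ and $\nu=\sum_j\nu_j\le1$. With $a_0^j=x_0$ and $\rho_k=1$, the scheme (4)-(5) becomes

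$$\begin{cases}v_{k+1}=\operatorname{prox}_{f_1^*}(v_k+Bx_k),\\[2pt] \bar x_k=\big(x_k+\sum_j\nu_ja_k^j\big)/(1+\nu),\\[2pt] x_{k+1}=\arg\min_x\ f_2(x)+\langle Bx,2v_{k+1}-v_k\rangle+\frac{1+\nu}2\|x-\bar x_k\|^2,\\[2pt] a_{k+1}^j=(a_k^j+\mu_jx_{k+1})/(1+\mu_j).\end{cases} \tag{27}$$

This is the method of [2] with a shifted proximal center, at an extra cost of $O(JN)$ operations per step. For $J=1$, the added term is the smoothed proximal term of [13].

### 6.2 SIU, BOS, and split Bregman methods

Let $P_0\succ0$ and $P_0\succeq B^TB$. In the variable $P_0^{1/2}x$, the coupling matrix has norm at most one. Theorems 1 and 2 therefore remain valid when the norm in (27) is replaced by the $P_0$-norm, provided that $x$ is measured in this norm and its residual in the dual norm.

Now let $f_2(x)=\frac12\|Ax-b\|^2$. For small $\tau>0$, the choice $(1+\nu)P_0=\tau^{-1}I-A^TA$ gives the explicit primal step of SIU, and $(1+\nu)P_0=\tau^{-1}I-A^TA+B^TB$ gives the linear system of BOS. For injective $B$, the choice $P_0=B^TB$ gives a linear system of split Bregman type. Thus each of these methods has a lifted version with the improved rates and the same kind of subproblem.

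### 6.3 Halpern iteration

The Halpern iteration, applied to the prediction step without dummy variables, satisfies $\|u_t-\tilde u_t\|_Q\le2\|u_0-u^*\|_Q/(t+1)$ for all $t$; see [9] and [12, Proposition 2.9]. Our schemes do not improve on this bound, and the constants in Section 4 are large. Theorems 3 and 4 show that, under (16), the time-varying weights cannot be replaced by a constant proximal matrix without loss. At one prescribed iteration, the lifted frame needs an unbounded number of dummy copies to match the Halpern order. With a constant correction factor, it cannot match that order uniformly over all $t\le T$ as $T$ grows.

## 7 Conclusions

We determined how far the nonergodic rate of [3] can be improved through its proximal matrix when quadratic dummy variables are allowed. For an injective, nonsurjective coupling matrix and lifts chosen independently of $f_1$ and the starting point, $J$ dummy copies give the exact order $\ell_J(t)/t^2$. Adaptive correction factors in $[0,2]$ do not change this order. With a constant factor and unlimited dummy variables, the best bound over all $t\le T$ loses a factor of order $(\ln T)^2$ against $1/t^2$.

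The lower bounds concern the worst case over general convex $f_1$. They do not cover a fixed regularizer such as total variation, indefinite matrices $Q$, or nonquadratic dummy costs.
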